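\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\F}{\mathbf{F}}

\title{Optimal correlation between graphs when the model is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two populations of graphs are called correlated when the hidden parameters that generate them are correlated. Since the generating model is usually unknown, the parameter is replaced by a feature of the graph, such as the spectral radius. This raises two questions: how good can a feature be, and can the best one be found without the model? We answer them for regular one-parameter graphon models. If the information per vertex $I$ is bounded and the degrees diverge, the largest Spearman correlation between the parameter and a feature of a graph on $n$ vertices is $1-(6+o(1))n^{-1}\int I^{-1}$. We construct a feature that attains this value, up to sign, using only a sample of graphs and their common sparsity scale. For smooth positive dependence, it also minimizes the attenuation of the correlation between two populations. A second procedure covers infinite information and bounded degrees, under a weak approximation condition. Given enough graphs, its error is at most $1+o(1)$ times that of an oracle that knows the model and sees all but $\log\log n$ vertices. The spectral radius can be inconsistent under the same assumptions.
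\end{abstract}

\section{Introduction}

Neuroimaging studies record one network per subject for hundreds of subjects. A recurring question is whether the organization of one brain sub-network varies together with that of another. The usual correlation coefficients do not apply, because the observations are graphs.

Fujita, Takahashi, Balardin, and Sato (\cite{Fujita}) gave this question a statistical meaning. They regard each graph as a draw from a model with a random parameter, and define the correlation between graphs as the correlation between parameters. As the model is unknown, they look for a feature that follows the parameter closely. They compared seven features in simulations, by their Spearman correlation with the true parameter, and selected the spectral radius. They proved that the resulting method is consistent for Erd\H{o}s--R\'enyi graphs. Their comparison needs the model and the true parameters, so it cannot be carried out on data. It also leaves open how far the winner is from the best possible feature.

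Parts of this problem have been studied. When the model is known, efficient estimators exist for block models with degrees much larger than $\log n$ (\cite{BCCZ}) and for latent structure models (\cite{Athreya}). The method of moments (\cite{BCL}) applies to general graphons, but for slowly growing degrees it relies on trees, which miss any structure that keeps the expected degree constant. Samples of unaligned graphs can be compared by tests (\cite{Maugis,Dan}), and manifold learning is consistent for certain samples of low-rank graphs with aligned vertices (\cite{Acharyya}). We know of no earlier result that identifies the best feature for general graphon models, or attains it without the model.

Here, we show that the best feature can be learned from the graphs themselves. Theorem~\ref{thm:sharp} gives the exact smallest ranking error for models with bounded information per vertex, and attains it without the model. It requires no smoothness, rank, or spectral gap of the graphon, and the degrees may diverge arbitrarily slowly. Corollary~\ref{cor} gives the corresponding sharp result for the correlation between two populations. Theorem~\ref{thm:oracle} matches the oracle whatever its rate, including for bounded degrees, at the cost of more graphs and more computation.

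The main tool for sparse graphs is a combination of subdivided motifs that reproduces the first-order fluctuation of any given motif, uniformly over all graphons. Subdivision together with spectral calculus appears in \cite{BCLo}, and long paths are used to remove sparse noise in \cite{Massoulie,ALS}. We also borrow neighborhood graphs from \cite{Isomap}, pairwise ranking criteria from \cite{CLV}, and the use of a held-out replicate as a response from empirical Bayes (\cite{Ignatiadis}).

We illustrate the results with several random graph models, including one in which the spectral radius fails.

\section{Description of the method}

\subsection{Graph}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$ (\cite{Lovasz}). Let $1\le d\le n$ and $p=d/n$. To generate a graph $G$ with adjacency matrix $A$, draw independent uniform variables $X_1,\dots,X_n$ and connect $i$ and $j$ independently with probability $pW(X_i,X_j)$. The degree scale $d$ may depend on $n$ and is treated as known. Dense graphs correspond to $d=n$.

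A \emph{motif} is a finite simple graph $F$, with $v(F)$ vertices and $e(F)$ edges. Write $W_F=\prod_{xy\in E(F)}W(X_x,X_y)$, and define
\[
t_F=\E W_F,\qquad
f_F(z)=\sum_{x\in V(F)}\big(\E[W_F\mid X_x=z]-t_F\big),
\]
\[
\hat t_F(G)=\frac1{(n)_{v(F)}}\sum_{\phi}\prod_{xy\in E(F)}\frac{A_{\phi(x)\phi(y)}}p .
\]
Here $\phi$ runs over the $(n)_{v(F)}$ injections of $V(F)$ into $\{1,\dots,n\}$. Thus $\hat t_F$ is unbiased for the density $t_F$, and $f_F$ is the influence of one vertex. We extend $t$, $f$, and $\hat t$ linearly to finite linear combinations $q$ of motifs. Norms of functions are $L^2$ norms unless indicated.

Let $F\vee_{xy}F'$ be obtained by gluing $x\in V(F)$ to $y\in V(F')$. Put $F*F'=\sum_{x,y}(F\vee_{xy}F'-F\sqcup F')$, extended bilinearly. The definitions give
\begin{equation}\label{eq:algebra}
t_{F\sqcup F'}=t_Ft_{F'},\qquad f_{F\sqcup F'}=t_Ff_{F'}+t_{F'}f_F,\qquad \langle f_q,f_{q'}\rangle=t_{q*q'} .
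\end{equation}

A \emph{model} is a jointly measurable family $(W_\theta)_{\theta\in[0,1]}$ of graphons. We call it \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] There is $K$ such that each $t_F(\theta)$ is differentiable, and both $|t_F'|$ and the Lipschitz constant of $t_F'$ are at most $K^{v(F)+e(F)}$.
\item[(R2)] For $u\ne v$ some $F$ has $t_F(u)\ne t_F(v)$, and for every $u$ some $F$ has $t_F'(u)\ne0$.
\end{itemize}
The \emph{information per vertex} is
\begin{equation}\label{eq:I}
I(\theta)=\sup_q\frac{t_q'(\theta)^2}{\|f_q\|^2}\in(0,\infty],
\end{equation}
where $f_q$ is computed for $W_\theta$. We use the conventions $0/0=0$ and $1/\infty=0$.

\subsection{Correlation between graphs}

The parameter $\Theta$ of a graph is random. Since only ranks matter, we take it uniform on $[0,1]$. This change of scale preserves regularity if the original parameter has a positive Lipschitz density on a compact interval. As in \cite{Fujita}, two graphs $G^1,G^2$ are drawn independently given $(\Theta^1,\Theta^2)$, possibly from different models.

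A \emph{feature} is a real function $T$ of the graph. Let $R$ be the quantile of $T(G)$ in its own distribution, with ties broken at random, so that $R$ is uniform. Spearman's correlation is $\rho(T^1,T^2)=12\,\E[R^1R^2]-3$. The criterion of \cite{Fujita} amounts to the \emph{ranking error}
\[
\err(T)=1-\rho(T,\Theta)=6\,\E(R-\Theta)^2 .
\]

We also need a weighted version. Let $T_u,T_v$ be the values of $T$ on independent graphs with parameters $u,v$, and let $\pi_T(u,v)=\P(T_u>T_v)+\frac12\P(T_u=T_v)$. With primes denoting an independent copy, define
\begin{align}
\err_g(T)&=12\iint_{u<v}(g(v)-g(u))\,\pi_T(u,v)\,du\,dv\label{eq:e1}\\
&=3\,\E\big[(g(\Theta)-g(\Theta'))(\sgn(\Theta-\Theta')-\sgn(T-T'))\big]\label{eq:e2}\\
&=12\,\E[g(\Theta)(\Theta-R)].\label{eq:e3}
\end{align}
The equalities follow from $\E\sgn(T_v-T_u)=1-2\pi_T(u,v)$, symmetry, and $\E[\sgn(T-T')\mid T]=\E[2R-1\mid T]$. For $g(u)=u$ we recover $\err(T)$. By \eqref{eq:e2}, the posterior mean $\E[\Theta\mid G]$ minimizes $\err$. This is the oracle feature, and it depends on the model.

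\subsubsection{Identification of the correlation between graphs}

We observe $k$ independent graphs $G_1,\dots,G_k$, but neither their parameters nor the model. Algorithms 1 and 2 of Section~\ref{sec:alg} turn them into a feature $\hat T$. Its errors and correlations refer to a new graph, given the sample. Replacing $\theta$ by $1-\theta$ does not change the data, so the orientation cannot be identified. Accordingly, ``up to sign'' means that a statement holds for $\hat T$ or for $-\hat T$.

All limits are taken as $n\to\infty$. Put
\[
N=\min(k,\lfloor\sqrt n\rfloor),\qquad \omega=\frac{\log N\,\log d}{\log n}.
\]
For any fixed $\epsilon>0$, we have $\omega\to\infty$ if $d\ge n^\epsilon$ and $k\to\infty$, and also if $k\ge n^\epsilon$ and $d\to\infty$.

\begin{thm}\label{thm:sharp}
Let the model be regular, and let $g\in C^1[0,1]$ with $g'\ge0$.
\begin{itemize}
\item[(a)] If $I$ is bounded, then every sequence of features $T_n$, even one built from the model, satisfies
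\[
\liminf n\,\err_g(T_n)\ge6\int_0^1\frac{g'(\theta)}{I(\theta)}\,d\theta .
\]
\item[(b)] Suppose that $\omega\to\infty$, and that $I$ is bounded or $d=n$. Then the output of Algorithm 1 satisfies, up to sign,
\[
n\,\err_g(\hat T)\le6\int_0^1\frac{g'(\theta)}{I(\theta)}\,d\theta+o_P(1).
\]
\end{itemize}
\end{thm}

The same feature is optimal for every weight $g$. This allows us to pass to two populations.

\begin{cor}\label{cor}
Let two models satisfy the assumptions of Theorem~\ref{thm:sharp}(b), and put $\rho=\rho(\Theta^1,\Theta^2)$. For every joint law of the parameters,
\[
|\rho(\hat T^1,\hat T^2)|=|\rho|+O_P(n^{-1/2}).
\]
Suppose further that the informations $I_1,I_2$ are bounded, that $(\Theta^1,\Theta^2)$ has a density $c\in C^2([0,1]^2)$, and that $g_1(u)=\E[\Theta^2\mid\Theta^1=u]$ and $g_2(u)=\E[\Theta^1\mid\Theta^2=u]$ have positive derivatives on $[0,1]$. Then
\[
|\rho(\hat T^1,\hat T^2)|=\rho-\frac{a+o_P(1)}n,\qquad a=6\int_0^1\Big(\frac{g_1'}{I_1}+\frac{g_2'}{I_2}\Big).
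\]
Moreover, all features with $\err(T_n^1),\err(T_n^2)\to0$ satisfy $\rho(T^1_n,T^2_n)\le\rho-(a-o(1))/n$.
\end{cor}

\begin{proof}
For any features,
\[
|\rho(T^1,T^2)-\rho|\le12\sum_j\E|R^j-\Theta^j|\le5\sum_j\err(T^j)^{1/2},
\]
which gives the first claim. Let $\eta_j(u)=u-\E[R^j\mid\Theta^j=u]$. Conditional independence and \eqref{eq:e3} give
\[
\rho-\rho(T^1,T^2)=\err_{g_1}(T^1)+\err_{g_2}(T^2)-12\iint\eta_1(u)\eta_2(v)c(u,v)\,du\,dv .
\]
By \eqref{eq:e1} and \eqref{eq:e3}, $12|\int g\eta_j|\le\|g'\|_\infty\err(T^j)$ for every $g\in C^1$. Applying this in each variable bounds the last term by $\|\partial_u\partial_vc\|_\infty\err(T^1)\err(T^2)$. Since $\err_{g_j}\ge(\min g_j')\err$, that term is negligible relative to the other two when the errors tend to zero. Theorem~\ref{thm:sharp} and $\rho>0$ finish the proof.
\end{proof}

The sample Spearman coefficient of $k$ further pairs is within $O_P(k^{-1/2})$ of $\rho(\hat T^1,\hat T^2)$. Thus $|\rho|$ is estimated consistently without either model.

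When $I$ is infinite or $d$ is bounded, the best error need not be of order $1/n$, so we compare with the oracle directly. Let $0<\alpha\le1$. A \emph{$b$-step model} is one that is constant on the cubes of the grid of side $1/b$ in the variables $(\theta,x,y)$. A model is \emph{$\alpha$-approximable} if, as $b$ runs over the powers of two, it is within $O(b^{-\alpha})$ of a $b$-step model in $L^1([0,1]^3)$. Let $\err^*_j$ be the smallest error of a feature of the subgraph on the first $j$ vertices.

\begin{thm}\label{thm:oracle}
Let the model be regular and $\alpha$-approximable, and let $1\le d\le n$. Suppose that $k\ge n^{40/\alpha^2}$ and $\log k/\log(2n/d)\to\infty$. Then the output of Algorithm 2 satisfies, up to sign,
\[
\err(\hat T)\le(1+o_P(1))\,\err^*_{n-M},\qquad\text{where }M\le\log\log n .
\]
If $d=n$, then for each $\epsilon>0$ we have $\err^*_{n-M}\le(1+\epsilon)\err^*_n$ for all but $O(\log x\log\log x)$ of the integers $n\le x$.
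\end{thm}

Hence polynomially many graphs suffice when $d=n^{1-o(1)}$, and any superpolynomial number suffices at every sparsity.

\subsection{Filtered motifs}

A very sparse graph contains no copies of most motifs, yet the supremum in \eqref{eq:I} may need all of them. We therefore replace each edge by a combination of long paths.

Let $d\ge2$ and $L=\lceil\log n/\log d\rceil$, so that $d^L\ge n$. For an integer $J\ge3$, let $Y$ be binomial with parameters $JL$ and $x$, and define the polynomials
\[
Q_J(x)=\frac{\E\log\max(1,Y/L)}{\log J},\qquad P_J(z)=zQ_J(z^2)=\sum_\ell c_{J,\ell}z^\ell .
\]

\begin{lem}\label{lem:poly}
Let $\delta_J=4/\log J$. There is $C$, depending only on $J$, such that:
\begin{itemize}
\item[(i)] $c_{J,\ell}=0$ unless $2L+3\le\ell\le2JL+1$, and $\sum_\ell|c_{J,\ell}|\le3^{JL}$;
\item[(ii)] for $1\le a\le L+1$, the polynomial $P_J(z)/z^a$ and its derivative are bounded by $C^a$ on $[-1,1]$;
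\item[(iii)] $0\le xQ_J'(x)\le\delta_J/2$ on $[0,1]$, and $|P_J(z)-z|\le\delta_J$ on $[-1,1]$.
\end{itemize}
\end{lem}

\begin{proof}
Write $Q_J=\E\chi(Y)$, where $0\le\chi\le1$ and $\chi(i)=0$ for $i\le L$. Expanding the binomial probabilities gives (i).

We have $xQ_J'=\E[Y(\chi(Y)-\chi(Y-1))]$, and $i\log(i/(i-1))\le2$ for $i\ge2$. Hence
\[
0\le Q_J\le\P(Y>L),\qquad 0\le xQ_J'\le\tfrac12\delta_J\,\P(Y>L).
\]
Markov's inequality for $\binom Ya$ gives $\P(Y>L)\le x^a\binom{JL}a/\binom{L+1}a\le(3Jx)^a$. With $x=z^2$, the derivative of $P_J/z^a$ is $z^{-a}((1-a)Q_J+2xQ_J')$, and (ii) follows.

Finally, Chebyshev's inequality gives $\P(Y<JLx/2)\le\min(1,4/(Jx))\le2/\sqrt{Jx}$. Therefore
\[
\sqrt x\,(1-Q_J(x))\le\frac2{\sqrt J}+\frac{\sqrt x\log(2/x)}{\log J}\le\delta_J.\qedhere
\]
\end{proof}

A \emph{filtered motif} $\F$ is a motif $F$ with an integer $J_e\ge3$ on each edge. It stands for the combination
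\[
\sum_{(\ell_e)}\Big(\prod_ec_{J_e,\ell_e}\Big)F^{(\ell)},
\]
where $F^{(\ell)}$ has a path of $\ell_e$ edges in place of $e$.

We view $W$ as an operator, with spectrum in $[-1,1]$. Integrating out the new vertices puts the kernel $P_{J_e}(W)$ on the edge $e$. For any polynomial $P$ divisible by $z^2$,
\begin{equation}\label{eq:kernel}
|P(W)(x,y)|=\big|\langle W(x,\cdot),(P/z^2)(W)\,W(y,\cdot)\rangle\big|\le\max_{[-1,1]}|P/z^2| .
\end{equation}

\begin{prop}\label{prop:approx}
For every motif $F$ and $\epsilon>0$ there are integers $(J_e)$ such that $\|f_\F-f_F\|\le\epsilon$ for all graphons and all $L$.
\end{prop}

\begin{proof}
We filter the edges one at a time. At an intermediate stage, each edge carries a polynomial $P_e=\sum_\ell c_{e,\ell}z^\ell$, equal to $z$ or to $P_{J_e}$. Let $s$ have mean zero and norm one. Separating old and new vertices, the inner product of $s$ with the influence function is
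\begin{equation}\label{eq:influence}
\sum_{x\in V(F)}\E\Big[s(X_x)\prod_eP_e(W)\Big]+\sum_e\E\Big[K_e\prod_{e'\ne e}P_{e'}(W)\Big].
\end{equation}
Each kernel is evaluated at the ends of its edge. Here $K_e=\sum_\ell c_{e,\ell}\sum_{i=1}^{\ell-1}W^isW^{\ell-i}$, with $s$ acting by multiplication. For an unfiltered edge, $K_e=0$.

We claim that $\|K_e\|\le\delta_J$ when $P_e=P_J$. Let $\varphi_\lambda$ be orthonormal eigenfunctions for the nonzero eigenvalues of $W$, counted with multiplicity, and let $s_{\lambda\mu}=\int s\varphi_\lambda\varphi_\mu$. The coefficient of $K_e$ on $\varphi_\lambda\otimes\varphi_\mu$ is
\[
\lambda\mu\,\frac{Q_J(\lambda^2)-Q_J(\mu^2)}{\lambda-\mu}\,s_{\lambda\mu},
\]
where the quotient is a derivative if $\lambda=\mu$. By Lemma~\ref{lem:poly}(iii), the numerator is at most $\delta_J\big|\log|\lambda/\mu|\big|$ in absolute value. Since the logarithmic mean is at least the geometric mean, the coefficient is at most $\delta_J|\lambda\mu|^{1/2}|s_{\lambda\mu}|$ in absolute value. Bessel's inequality for the kernel $W(x,y)s(y)$ gives
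\[
\sum_{\lambda,\mu}|\lambda\mu|s_{\lambda\mu}^2\le\sum_{\lambda,\mu}\lambda^2s_{\lambda\mu}^2\le1,
\]
which proves the claim.

Now replace $z$ by $P_J$ on an edge $e=xy$. By \eqref{eq:kernel} and Lemma~\ref{lem:poly}(ii), the other kernels $P_{e'}(W)$ are bounded by a constant that depends only on the earlier choices. The new term in \eqref{eq:influence} is thus at most $C\delta_J$.

Each old term changes by $\E[(P_J(W)-W)(X_x,X_y)\,H]$, where $H$ is the product of the other factors and $\|H\|\le C$. No other edge joins $x$ and $y$. So, given the remaining variables, $H$ is a function of $X_x$ times a function of $X_y$. The operator norm of $P_J(W)-W$ is at most $\delta_J$, and therefore the change is at most $\delta_J\|H\|$.

Choose $J$ so that the total change is at most $\epsilon/e(F)$, and pass to the next edge. Influence functions have mean zero, so taking the supremum over $s$ concludes the proof.
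\end{proof}

The coefficients of $\F$ can be exponentially large in $L$. The next proposition shows that the edge noise is nevertheless negligible.

\begin{prop}\label{prop:noise}
For filtered motifs $\F,\F'$ there is $C$ such that, for all graphons and $C\le d\le n$, the variances of $\hat t_\F$ and $\hat t_{\F*\F'}$ are at most $C^L/n$, and
\[
\E\Big(\hat t_\F-t_\F-\frac1n\sum_{i=1}^nf_\F(X_i)\Big)^2\le\frac C{nd^{1/4}} .
\]
If $d=n$, the same holds for ordinary motifs.
\end{prop}

\begin{proof}
We use the orthogonal decomposition of \cite{JN}. Write $A_{ij}/p=W(X_i,X_j)+\xi_{ij}$. Given $X$, the $\xi_{ij}$ with $i<j$ are independent and centered, with variances at most $1/p$.

For a motif $H$, expand the product in $\hat t_H$, and let $S$ be the set of edges that carry $\xi$. Apply the Hoeffding decomposition to the remaining factors, in the variables outside $V(S)$. Then $\hat t_H$ is the sum, over $S\subseteq E(H)$ and $U\subseteq V(H)\setminus V(S)$, of
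\[
Z_{S,U}=\frac1{(n)_w}\sum_\phi h_{S,U}(X_\phi)\prod_{e\in S}\xi_{\phi(e)} .
\]
Here $w=|V(S)|+|U|$, the sum is over injections of $V(S)\cup U$, $\|h_{S,U}\|\le1$, and $h_{S,U}$ has mean zero in each variable of $U$. The terms with $w=0$ and $w=1$ give $t_H$ and $n^{-1}\sum_if_H(X_i)$.

Two summands are orthogonal unless their injections give the same image of $S$ and the same image of $U$. Thus, if the graph $(V(S)\cup U,S)$ has $\mathrm{aut}$ automorphisms,
\begin{equation}\label{eq:second}
\E Z_{S,U}^2\le\mathrm{aut}\cdot p^{-|S|}\,\|h_{S,U}\|^2/(n)_w .
\end{equation}
For $p=1$ and fixed $H$ this is $O(n^{-w})$, which settles ordinary motifs.

\emph{A general bound.} Let $H$ occur in $\F$ or $\F*\F'$. It has bounded degrees and $O(L)$ vertices, so $(n)_w\ge n^w/2$. Suppose that $(V(S)\cup U,S)$ has $\nu$ components and cycle rank $r=|S|-w+\nu$. Choosing the image of one root per component and then exploring neighbors shows that $\mathrm{aut}\le w^\nu C^w$.

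Every cycle consists of whole subdividing paths. Removing one edge of a cycle $r$ times exhibits $r$ distinct whole paths in $S$. Hence $|S|\ge2rL$ and $n^r\le d^{|S|/2}$. Since $n^{-w}p^{-|S|}=n^{r-\nu}d^{-|S|}$, inequality \eqref{eq:second} gives
\[
\E Z_{S,U}^2\le C^L(w/n)^\nu d^{-|S|/2}.
\]
The number of terms and the sum of the absolute coefficients are at most $C^L$, so the variance bounds follow. Moreover, the terms of $\hat t_\F$ with $\nu\ge2$ or $|S|\ge L$ have total $L^2$ norm at most $C^Ln^{-3/4}$. For $d$ large, $C^L\le n^{1/8}$, and this norm is at most $n^{-1/2}d^{-1/8}$.

\emph{Short trees.} It remains to treat $U=\emptyset$ and $S$ a tree with $a$ edges, $1\le a<L$. Here we sum over the subdivisions before applying \eqref{eq:second}. There are two cases.

Suppose that $S$ contains a vertex $x$ of $F$. Then it consists of initial segments, of lengths $a_e$, of the paths at $x$. Put $a_e=0$ on the other edges. Group all terms with the same $x$ and $(a_e)$. The resulting function $h$ is an integral of the product of the kernels $(P_{J_e}/z^{a_e})(W)$. By \eqref{eq:kernel} and Lemma~\ref{lem:poly}(ii), $|h|\le C^a$.

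Otherwise $S$ is a segment in the interior of the path of some edge $e$. Group all terms with the same $e$ and $a$. Then
\[
h=\sum_\ell c_{J_e,\ell}\sum_{i,j\ge1,\ i+j=\ell-a}W^iDW^j ,
\]
where the bounded kernel $D$ is the integral of the kernels on the other edges, given the ends of $e$. The coefficient of $h$ on $\varphi_\lambda\otimes\varphi_\mu$ is that of $D$, multiplied by $\lambda\mu$ and by the divided difference of $P_{J_e}/z^{a+1}$ at $\lambda,\mu$. Lemma~\ref{lem:poly}(ii) gives $\|h\|\le C^a$.

There are at most $C^a$ groups with $a$ edges. By \eqref{eq:second}, each has second moment at most $C^a/(nd^a)$. Their total $L^2$ norm is at most $n^{-1/2}\sum_{a\ge1}(C/d)^{a/2}=O((nd)^{-1/2})$. This concludes the proof.
\end{proof}

\subsection{Selection of the feature}\label{sec:alg}

If $d=n$, let $\mathcal D_m$ be the set of motifs with at most $m$ vertices. If $d<n$, let it be the set of their filtered versions with all $J_e\le m$. Fix increasing constants $C_m\ge\max(m,|\mathcal D_m|)$ that are valid in Proposition~\ref{prop:noise} for all $a,a'\in\mathcal D_m$. Take them so large that $a$ and $a*a'$ involve only motifs with $v+e\le C_mL$, with absolute coefficients summing to at most $C_m^L$. These constants do not depend on the model. Let $m$ be the largest integer with $C_m\le\sqrt\omega$.

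The first algorithm orders the graphs roughly. It then seeks a combination of motifs with small variance whose mean increases with slope one.

\medskip
\noindent{\bf Algorithm 1.} {\bf Input}: the graphs $G_1,\dots,G_k$ and $d$.
\begin{enumerate}
\item For $i\le N$, compute $\hat\gamma_i=(\hat t_a(G_i))_{a\in\mathcal D_m}$ and $\hat\Sigma_i=(\hat t_{a*a'}(G_i))_{a,a'\in\mathcal D_m}$.
\item Link $i$ and $j$ if $\|\hat\gamma_i-\hat\gamma_j\|_\infty\le\tau=N^{-3/10}$. Let $o$ be an index farthest from $1$ in number of links. Sort the indices by their distance from $o$.
\item Let $B=\lfloor N^{1/10}\rfloor$. For $0\le b\le B$, let $i_b$ be the index in position $\max(1,\lceil bN/B\rceil)$. For $b\ge1$, put $D_b=B(\hat\gamma_{i_b}-\hat\gamma_{i_{b-1}})$.
\item Among the vectors $c\in[-m,m]^{\mathcal D_m}$ with $\min_bc\cdot D_b\ge1$, minimize
\[
\frac1B\sum_{b=1}^Bc^\top\hat\Sigma_{i_b}c+\max_bc\cdot D_b .
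\]
\end{enumerate}
{\bf Output}: $\hat q=\sum_ac_aa$ and $\hat T=\hat t_{\hat q}$, with $\hat q=0$ if a step is undefined.

\medskip
The second algorithm evaluates such a combination on a few held-out vertices, and uses the value as a noisy substitute for the parameter. Let $M$ be the largest integer with $M\le\log\log n$ and $(2/p)^{M^2}\le k^{1/40}$. Let $G^-$ be the subgraph on the first $n-M$ vertices.

\medskip
\noindent{\bf Algorithm 2.} {\bf Input}: the graphs $G_1,\dots,G_k$ and $d$.
\begin{enumerate}
\item For each graph $H$ on $\{1,\dots,M\}$, average $\prod_{e\in H}(A_e/p)\prod_{e\notin H}(1-A_e/p)$ over the first half of the sample, where $e$ ranges over pairs of these $M$ vertices. Draw $M$ independent graphs from a probability vector nearest in $\ell^1$ to these averages.
\item Apply Algorithm 1 to the drawn graphs, with $n=d=k=M$, to obtain $\hat q$.
\item For each $G_i$ in the second half, let $Y_i$ be $\hat t_{\hat q}$ computed on its last $M$ vertices, with the original $p$.
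\item Let $b$ be the largest power of two with $b\le k^{1/6}$. For each $b$-step model with values in $\{0,1/b,\dots,1\}$, form the feature $T=\E[\Theta\mid G^-]$ under that model, set to $1/2$ where undefined.
\item Split the second half into disjoint pairs $(i,j)$. Score each such $T$ by the average of $(Y_i-Y_j)\sgn(T(G_i)-T(G_j))$.
\end{enumerate}
{\bf Output}: a feature $\hat T$ with the highest score.

\section{Optimality studies}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
By \eqref{eq:I} and the Riesz representation theorem, there is a mean-zero function $s_\theta$ with $\|s_\theta\|^2=I(\theta)$ and $t_q'=\langle s_\theta,f_q\rangle$ for all $q$. For motifs on $\{1,\dots,n\}$ this reads $t_F'=\E[W_F\sum_is_\theta(X_i)]$. By inclusion--exclusion, the probability $P_\theta(H)$ that $G=H$ satisfies
\begin{equation}\label{eq:score}
P_\theta'(H)=\E\Big[1_{\{G=H\}}\sum_{i=1}^ns_\theta(X_i)\Big].
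\end{equation}
By Cauchy--Schwarz, the Fisher information $\sum_HP_\theta'(H)^2/P_\theta(H)$ is at most $nI(\theta)$.

We now use the van Trees argument (\cite{GL}). Let $J$ be an interval, let $w\in C^1$ be supported in its interior, and let $Y$ be any, possibly randomized, estimator. Integration by parts gives $\int w=\sum_H\int(Y(H)-\theta)(wP_\theta(H))'\,d\theta$. Hence
\[
\E\big[1_J(\Theta)(Y-\Theta)^2\big]\ge\frac{(\int w)^2}{\int(w'^2+nIw^2)} .
\]
Multiply by $n$ and let $n\to\infty$. Then let $w$ approach $\min(1/I,C)$ in $L^2(J)$, and let $C\to\infty$. The lower limit is at least $\int_J1/I$.

Let $\Gamma'=g$. Since $R$ and $\Theta$ have the same law, \eqref{eq:e3} gives
\[
\err_g(T)=12\,\E\big[\Gamma(R)-\Gamma(\Theta)-g(\Theta)(R-\Theta)\big].
\]
The function $\Gamma$ is convex. So, for $\Theta\in J$, the bracket is at least $\frac12(\min_Jg')(R_J-\Theta)^2$, where $R_J$ is the point of $J$ nearest to $R$. Summing over a partition into intervals gives $\liminf n\err_g(T_n)\ge6\sum_J(\min_Jg')\int_J1/I$. Refining the partition concludes the proof.
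\end{proof}

Diverging degrees are necessary to attain this bound. Indeed, $G$ can be generated by drawing an Erd\H{o}s--R\'enyi graph with probability $p$ and keeping each edge with probability $W_\theta(X_i,X_j)$. Vertices isolated in the first graph contribute zero to \eqref{eq:score}. So the Fisher information is at most $nI(1-(1-p)^{n-1})$, and for fixed $d$ the lower bound increases by the factor $1/(1-e^{-d})$.

\subsection{Analysis of Algorithm 1}

We first show that a single combination of motifs is nearly optimal over the whole parameter range.

\begin{lem}\label{lem:global}
For a regular model, $1/I$ is bounded. For every $\epsilon>0$ there is a combination $q$ with $\max_\theta|t_q'-1|\le\epsilon$ and $\int\|f_q\|^2d\theta\le\int1/I+\epsilon$.
\end{lem}

\begin{proof}
The divided differences of each $t_F$ are continuous on $[0,1]^2$, and by (R2) they have no common zero. By compactness, there is a finite set $\mathcal A$ of motifs such that $\gamma=(t_F)_{F\in\mathcal A}$ satisfies $|\gamma(u)-\gamma(v)|\ge c_0|u-v|$ with $c_0>0$. Let $\Sigma(\theta)$ be the Gram matrix of $(f_F)_{F\in\mathcal A}$. It is continuous by \eqref{eq:algebra}. For $\zeta>0$ put
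\[
j(\theta)=\gamma'^\top(\Sigma+\zeta\,\mathrm{Id})^{-1}\gamma'=\max_{c\ne0}\frac{(c\cdot\gamma')^2}{c^\top\Sigma c+\zeta|c|^2} .
\]
This function is continuous and positive. It increases to $I$ as $\mathcal A$ exhausts the motifs and $\zeta\downarrow0$. Hence $1/I$ is bounded, and we may assume that $\int1/j\le\int1/I+\epsilon/2$.

The continuous field $h=(\Sigma+\zeta\,\mathrm{Id})^{-1}\gamma'/j$ satisfies $h\cdot\gamma'=1$ and $h^\top\Sigma h\le1/j$. In particular,
\[
v-u-h(u)\cdot(\gamma(v)-\gamma(u))=o(|\gamma(v)-\gamma(u)|)
\]
uniformly as $|v-u|\to0$. This is the hypothesis of Whitney's $C^1$ extension theorem (\cite{Whitney}) on the compact set $\gamma([0,1])$. It yields a $C^1$ function $\Phi$ with $\Phi(\gamma(\theta))=\theta$ and $\nabla\Phi(\gamma(\theta))=h(\theta)$.

Approximate $\nabla\Phi$ uniformly on this set by the gradient of a polynomial $\tilde\Phi$ without constant term. Reading products as disjoint unions turns $\tilde\Phi$ into a combination $q$. By \eqref{eq:algebra}, $t_q'=\nabla\tilde\Phi\cdot\gamma'$ and $\|f_q\|^2=\nabla\tilde\Phi^\top\Sigma\nabla\tilde\Phi$. A close enough approximation gives the result.
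\end{proof}

\begin{prop}\label{prop:learn}
Under the assumptions of Theorem~\ref{thm:sharp}(b), put $\Psi(\theta)=t_{\hat q}(\theta)$ and $\sigma^2(\theta)=\|f_{\hat q}\|^2$. Then, up to the sign of $\hat q$, both $\max|\Psi'-1|$ and $\int|\sigma^2-1/I|$ tend to zero in probability.
\end{prop}

\begin{proof}
\emph{A competitor.} Fix $\epsilon>0$, and apply Lemma~\ref{lem:global} with a smaller tolerance. If $d<n$, replace each motif by a filtered one using Proposition~\ref{prop:approx}. In that case $I$ is bounded, and \eqref{eq:I} gives
\[
|t_\F'-t_F'|\le(\sup I)^{1/2}\|f_\F-f_F\|,
\]
so the derivatives are uniformly approximated too. Finally, multiply by a constant slightly above one. For all large $m$ we obtain a combination $q^\circ$ of elements of $\mathcal D_m$, and a fixed $\epsilon'>0$, with
\begin{equation}\label{eq:comp}
1+\epsilon'\le t_{q^\circ}'\le1+\epsilon,\qquad\int\|f_{q^\circ}\|^2\le\int1/I+\epsilon .
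\end{equation}
The $\ell^1$ norm of its coefficient vector is bounded in $n$.

\emph{A good event.} Let $\gamma=(t_a)_{a\in\mathcal D_m}$ and $\Sigma=(t_{a*a'})$. We have $L\le2\log N/\omega$, $C_m\le\sqrt\omega$, and $d\ge e^\omega$. Hence $C_m^LK^{C_mL}=N^{o(1)}$. By (R1), the entries of $\gamma$, $\gamma'$, and $\Sigma$ have a common Lipschitz constant $\kappa=N^{o(1)}$. By \eqref{eq:comp}, $\|\gamma(u)-\gamma(v)\|_\infty\ge c_0|u-v|$ for a fixed $c_0>0$.

Proposition~\ref{prop:noise} and Chebyshev's inequality show that all entries of $\hat\gamma_i-\gamma(\Theta_i)$ and $\hat\Sigma_i-\Sigma(\Theta_i)$, for $i\le N$, are at most $N^{-1/3}$ in absolute value, except with probability $N^{5/3+o(1)}/n\to0$. With probability tending to one, the $\ell$th smallest parameter is also within $N^{-1/3}$ of $\ell/N$ for every $\ell$. We work on these events.

\emph{The ordering.} Linked indices have parameters within $2\tau/c_0$. Indices with parameters within $\tau/(2\kappa)$ are linked. Consecutive parameters differ by at most $3N^{-1/3}\le\tau/(4\kappa)$. So the link distance satisfies
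\begin{equation}\label{eq:dist}
\frac{c_0|\Theta_i-\Theta_j|}{2\tau}\le\mathrm{dist}(i,j)\le1+\frac{4\kappa|\Theta_i-\Theta_j|}\tau .
\end{equation}

We claim that $\Theta_l\le\Theta_i\le\Theta_j-N^{-1/4}$ implies $\mathrm{dist}(l,i)<\mathrm{dist}(l,j)$. Let $w$ be the first index with $\Theta_w\ge\Theta_i$ on a shortest path from $l$ to $j$. Then $\Theta_w\le\Theta_i+2\tau/c_0$. By \eqref{eq:dist}, $\mathrm{dist}(w,i)\le N^{o(1)}$, whereas $\mathrm{dist}(w,j)\ge c_0N^{1/20}/2-1$. This proves the claim, and its mirror image holds as well.

Reflecting the parameter if necessary, assume that $\Theta_o\le\Theta_1$. The mirror claim and the choice of $o$ give $\Theta_o<\min_i\Theta_i+N^{-1/4}$. Consequently, $i$ is sorted before $j$ whenever $\Theta_j\ge\Theta_i+N^{-1/5}$. This follows from the claim if $\Theta_i\ge\Theta_o$, and from \eqref{eq:dist} otherwise. Thus the index in position $\ell$ has its parameter within $2N^{-1/5}$ of $\ell/N$.

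\emph{The minimization.} For $(b-1)/B\le\theta\le b/B$, the entries of $D_b-\gamma'(\theta)$ and $\hat\Sigma_{i_b}-\Sigma(\theta)$ are now at most $N^{-1/10+o(1)}$ in absolute value. Vectors in the box of step 4 have $\ell^1$ norm at most $mC_m\le\omega$. So, uniformly over the corresponding combinations $q$, the objective equals $\int\|f_q\|^2+\max t_q'+o(1)$, and $\min_bc\cdot D_b=\min t_q'+o(1)$.

Hence $q^\circ$ is feasible, and
\[
\min\Psi'\ge1-o(1),\qquad\int\sigma^2+\max\Psi'\le\int1/I+1+2\epsilon+o(1).
\]
But \eqref{eq:I} gives $\sigma^2\ge\Psi'^2/I\ge(1-o(1))/I$ everywhere. As $\epsilon$ is arbitrary, both conclusions follow.
\end{proof}

We will use the following case of a theorem of Rio (\cite{Rio}). If $Y_1,\dots,Y_n$ are i.i.d.\ and centered, with variance $\sigma^2>0$, they can be coupled with a standard normal $Z$ so that
\[
\E\Big(n^{-1/2}\sum_iY_i-\sigma Z\Big)^2\le\frac{C\,\E Y_1^4}{n\sigma^2}\le\frac{C\|Y_1\|_\infty^2}n ,
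\]
where $C$ is an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Condition on the sample, and choose the sign as in Proposition~\ref{prop:learn}. Both $\|f_{\hat q}\|_\infty$ and the Lipschitz constant of $\sigma^2$ are at most $N^{o(1)}$. By Proposition~\ref{prop:noise}, the nonlinear part of $\hat T$ has second moment at most $\omega^{5/2}e^{-\omega/4}/n$. Together with Rio's bound, this gives
\[
\hat T_u=\Psi(u)+\frac{\sigma(u)}{\sqrt n}Z_u+\Delta_u,\qquad\sup_u\E\Delta_u^2=o(1/n),
\]
with $Z_u$ standard normal.

Fix $0<\epsilon<1/3$. With probability tending to one, $\Psi'\ge1-\epsilon$. Then, for $h=v-u>0$,
\[
\pi_{\hat T}(u,v)\le\P\bigg(Z\ge\frac{(1-3\epsilon)h\sqrt n}{\sqrt{\sigma^2(u)+\sigma^2(v)}}\bigg)+\P(|\Delta_u|\ge\epsilon h)+\P(|\Delta_v|\ge\epsilon h).
\]
Since $\int_0^\infty h\,\P(|\Delta_u|\ge\epsilon h)\,dh=\E\Delta_u^2/(2\epsilon^2)$, the last two terms contribute $o(1/n)$ to \eqref{eq:e1}.

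For $h>n^{-1/4}$, the first term is at most $\exp(-n^{1/2-o(1)})$. For $h\le n^{-1/4}$, we have $\sigma^2(v)\le\sigma^2(u)+o(1)$ and $g(v)-g(u)\le(g'(u)+o(1))h$, uniformly. Using $\int_0^\infty h\,\P(sZ\ge h)\,dh=s^2/4$, we obtain
\[
n\,\err_g(\hat T)\le\frac6{(1-3\epsilon)^2}\int g'\sigma^2+o_P(1).
\]
Apply Proposition~\ref{prop:learn} and let $\epsilon\to0$.
\end{proof}

\subsection{Analysis of Algorithm 2}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For the first assertion it suffices to establish, up to sign and for some $c>0$,
\begin{align}
\err(\hat T)&\le(1+o_P(1))\,\err^*_{n-M}+O_P(n^2k^{-\alpha/6}+k^{-1/5}),\label{eq:upper}\\
\err^*_{n-M}&\ge\err^*_n\ge cn^{-4/\alpha}.\label{eq:floor}
\end{align}
Indeed, $k\ge n^{40/\alpha^2}$ makes the additive term in \eqref{eq:upper} equal to $o_P(n^{-4/\alpha})$.

\emph{The responses.} The assumptions give $M\to\infty$. The averages in step 1 are unbiased for the law of a \emph{dense} graph on $M$ vertices drawn from $W_\Theta$. Their expected $\ell^1$ error is $O((2/p)^{M^2}k^{-1/2})=o(1/M)$. So the drawn graphs are within $o(1)$ in total variation of a true dense sample.

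By Proposition~\ref{prop:learn}, after reflecting the parameter if necessary, $\Psi=t_{\hat q}$ satisfies $\max|\Psi'-1|=o_P(1)$. By \eqref{eq:e1},
\begin{equation}\label{eq:ratio}
\err_\Psi(T)=(1+o_P(1))\,\err(T)\quad\text{uniformly over all features }T.
\end{equation}
Condition on $\hat q$. Given $\Theta_i$, the response $Y_i$ has mean $\Psi(\Theta_i)$ and is independent of $G_i^-$. Also, $|Y_i|\le Mp^{-M^2}\le k^{1/40}$.

\emph{The selection.} By \eqref{eq:e2}, the expected score of a feature $T$ of $G^-$ is a constant minus $\err_\Psi(T)/3$. There are at most $(b+1)^{b^3}\le\exp(\sqrt k\log k)$ candidates. By Hoeffding's inequality and a union bound, all scores are within $O_P(k^{1/40-1/4}\sqrt{\log k})=O_P(k^{-1/5})$ of their expectations. So $\hat T$ minimizes $\err_\Psi$ over the candidates up to this error.

One of the step models is within $O(k^{-\alpha/6})$ of the true model in $L^1$. Coupling the edges shows that the two laws of $(\Theta,G^-)$ are within $O(n^2k^{-\alpha/6})$ in total variation. By \eqref{eq:e2}, the errors of any feature under the two models differ by at most this order. The posterior mean of the step model is optimal for that model. Hence its true error is at most $\err^*_{n-M}+O(n^2k^{-\alpha/6})$. With \eqref{eq:ratio}, this proves \eqref{eq:upper}.

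\emph{The size of the oracle error.} Choose a $b_0$-step model $\tilde W$ with $b_0=O(n^{2/\alpha})$ and $n^2\|W-\tilde W\|_1\le1/8$. The set of $u$ with $n^2\|W_u-\tilde W_u\|_1\le1/4$ has measure at least $1/2$. If two of its points $u<v$ lie in the same grid interval, their graph laws are within $1/4$ in total variation. Then $\pi_T(u,v)\ge1/4$ for every $T$.

On a set of measure $a$ we have $\iint_{u<v}(v-u)\ge a^3/6$. Summing over the grid intervals and using convexity, \eqref{eq:e1} gives $\err(T)\ge1/(16b_0^2)$. This proves \eqref{eq:floor}.

Finally, if $d=n$, then $(\err_n^*)$ is a single nonincreasing sequence in $(0,1]$. Telescoping and \eqref{eq:floor} give
\[
\sum_{n\le x}\log\frac{\err^*_{n-M}}{\err^*_n}\le\log\log x\,\log\frac1{\err^*_{\lfloor x\rfloor}}=O(\log x\log\log x).
\]
All summands are nonnegative, so the last assertion follows.
\end{proof}

\section{Application to random graph models}

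\subsection{Latent position graphs}

Let $w$ be any symmetric measurable kernel with values in $[0,1]$ on a Euclidean or finite space. Let the latent positions have density $\mu_\theta$. Such a model is represented on $[0,1]$ by writing each position as a function of a uniform variable.

If $\theta\mapsto\mu_\theta$ has a Lipschitz derivative in $L^1$, then (R1) holds. If its Fisher information is bounded, then $t_q'=\langle\dot\mu_\theta/\mu_\theta,f_q\rangle$ in $L^2(\mu_\theta)$, and so $I(\theta)\le\int\dot\mu_\theta^2/\mu_\theta$. Thus both parts of Theorem~\ref{thm:sharp} apply whenever (R2) holds, for instance when one motif density has a nonvanishing derivative.

Examples include block models with varying proportions. They also include geometric graphs on Gaussian points with a varying radius, since changing the radius amounts to rescaling the points.

\subsection{Erd\H{o}s--R\'enyi and block model graphs}

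For $W_\theta\equiv\theta$, all influence functions vanish, so $I=\infty$. This model is regular and $1$-approximable, and Theorem~\ref{thm:oracle} applies. The same conclusion holds for every block model satisfying (R2) whose proportions and connection probabilities are $C^2$ in $\theta$.

\subsection{Random geometric graphs}

Place uniform points in the unit square and join those within distance $r$, as in \cite{Fujita}. Let $r$ range over a compact subinterval of $(0,1)$. Rescaling the square by $1/r$ and differentiating gives $t_F'(r)=2v(F)(t_F-\bar t_F)/r$. Here $\bar t_F$ is the same density with one uniformly chosen coordinate, among the $2v(F)$, set to $1$.

Both $t_F$ and $\bar t_F$ are Lipschitz with constant $O(e(F))$, which gives (R1). The edge density has a positive derivative, which gives (R2). Interleaving binary digits identifies dyadic intervals with dyadic rectangles, and shows that the model is $\frac12$-approximable. So Theorem~\ref{thm:oracle} applies.

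\subsection{A model in which the spectral radius fails}

Take $d=n$, $\beta=(1+\theta)/4$, and
\[
w(x,y)=\tfrac12+\tfrac14\cos2\pi(x-y),\qquad\mu_\theta(x)=1+\beta\cos4\pi x,\qquad x,y\in[0,1].
\]
The degree function is constant. The nonzero eigenvalues are $1/2$ and $(1\pm\beta/2)/8$, so the triangle density is $1/8+(2+3\beta^2/2)/512$. Its derivative is positive. The model is therefore regular with bounded information, and the learned feature has error of order $1/n$.

For a Lipschitz graphon with constant degree $1/2$ and a simple largest eigenvalue, Theorem 2.2 of \cite{CH} states that the spectral radius $\lambda$, centered by $(n-1)/2$, converges in law. The limit has an independent normal component of variance $2\iint W(1-W)$. Our graphon is Lipschitz after the quantile transformation, so for every $\theta$ the limit has a positive density. Thus $\pi_\lambda(u,v)$ converges to a number in $(0,1)$ for all $u<v$. By \eqref{eq:e1}, both $\err(\lambda)$ and $\err(-\lambda)$ have positive limits.

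\section{Final remarks}

For the models studied here, ignorance of the model does not force the choice of a fixed feature. A sample of graphs determines a feature that ranks new graphs essentially as well as the posterior mean under the true model. When the information per vertex is bounded, the optimal constant is the same for dense graphs and for graphs with slowly diverging degrees.

The results are asymptotic. The tuning of Algorithm 1 was chosen for the proofs, and Algorithm 2 searches over exponentially many candidates. We do not know whether Theorem~\ref{thm:oracle} can be achieved in polynomial time, or whether its exceptional sizes exist. The optimality in Corollary~\ref{cor} is among rank correlations of consistent features, and does not exclude a further bias correction.

We assumed a scalar parameter, a known degree scale, and edges that are independent given the latent positions. The random regular, Barab\'asi--Albert, and Watts--Strogatz graphs simulated in \cite{Fujita} lack this independence, and the optimal feature for them is not determined by our results.

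\begin{thebibliography}{99}

\bibitem{ALS} E. Abbe, S. Li, and A. Sly. Learning sparse graphons and the generalized Kesten--Stigum threshold. arXiv:2006.07695, 2020.

\bibitem{Acharyya} A. Acharyya, J. Arroyo, M. Clayton, M. Zlatic, Y. Park, and C. E. Priebe. Consistent response prediction for multilayer networks on unknown manifolds. arXiv preprint, 2024.

\bibitem{Athreya} A. Athreya, M. Tang, Y. Park, and C. E. Priebe. On estimation and inference in latent structure random graphs. arXiv:1806.01401, 2018.

\bibitem{BCL} P. J. Bickel, A. Chen, and E. Levina. The method of moments and degree distributions for network models. {\em Ann. Statist.}, 39:2280--2301, 2011.

\bibitem{BCCZ} P. Bickel, D. Choi, X. Chang, and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. {\em Ann. Statist.}, 41:1922--1943, 2013.

\bibitem{BCLo} C. Borgs, J. Chayes, and L. Lov\'asz. Moments of two-variable functions and the uniqueness of graph limits. {\em Geom. Funct. Anal.}, 19:1597--1619, 2010.

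\bibitem{CH} A. Chatterjee and J. Huang. Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs. arXiv:2401.01866, 2024.

\bibitem{CLV} S. Cl\'emen\c{c}on, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. {\em Ann. Statist.}, 36:844--874, 2008.

\bibitem{Dan} S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.

\bibitem{Fujita} A. Fujita, D. Y. Takahashi, J. B. Balardin, and J. R. Sato. Correlation between graphs with an application to brain networks analysis. arXiv:1512.06830, 2015.

\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1:59--79, 1995.

\bibitem{Ignatiadis} N. Ignatiadis, S. Saha, D. L. Sun, and O. Muralidharan. Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. {\em J. Amer. Statist. Assoc.}, 118, 2023.

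\bibitem{JN} S. Janson and K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. {\em Probab. Theory Related Fields}, 90:341--375, 1991.

\bibitem{Lovasz} L. Lov\'asz. {\em Large networks and graph limits}. American Mathematical Society, 2012.

\bibitem{Massoulie} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. In {\em Proceedings of STOC}, 2014.

\bibitem{Maugis} P.-A. G. Maugis, C. E. Priebe, S. C. Olhede, and P. J. Wolfe. Statistical inference for network samples using subgraph counts. arXiv:1701.00505, 2017.

\bibitem{Rio} E. Rio. Upper bounds for minimal distances in the central limit theorem. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:802--817, 2009.

\bibitem{Isomap} J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. {\em Science}, 290:2319--2323, 2000.

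\bibitem{Whitney} H. Whitney. Analytic extensions of differentiable functions defined in closed sets. {\em Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\end{thebibliography}

\end{document}
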